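\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\cgame}{\mathcal{C}}
\newcommand{\ogame}{\mathcal{O}}
\newcommand{\parity}{\mathrm{Parity}}
\newcommand{\rel}{\mathrm{Rel}}
\newcommand{\chk}{\mathrm{check}}
\newcommand{\exptime}{\mathbf{EXPTIME}}
\newcommand{\fresh}{{\uparrow}}

\title{Parity Games with Relative Costs:\\ A B\"uchi--Landweber Theorem for Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study games on finite graphs in which one cost has to be bounded by an unspecified function of another. Given a parity game and two regular cost functions $g$ and $h$ over finite words, we ask whether there are a winning strategy for the first player and a single function $f$ such that $h(u)\le f(g(u))$ for every finite prefix $u$ of every play consistent with the strategy.

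We prove that this problem is decidable, and EXPTIME-complete if $g$ and $h$ are given by hierarchical B-automata. Whenever some $f$ works for such automata, a polynomial does, and the strategy can be implemented with finitely many counters. Finite memory does not suffice. Decidability extends to monotone $\omega$-regular combinations of such comparisons, which include parity and Streett games with costs. We also exhibit games that the first player loses, although she can maintain $h\le g+1$ for a number of moves that is Ackermannian in the size of the game.
\end{abstract}

\section{Introduction}

The theory of automata with bounds grew out of Hashiguchi's limitedness theorem~\cite{Has82}, and took its present form in the work of Boja\'nczyk and Colcombet~\cite{BC06} and in Colcombet's regular cost functions~\cite{Col09}. It has two basic decision problems. \emph{Boundedness} asks whether a function $h$ is bounded by a constant. \emph{Domination} asks whether $h\le f\circ g$ for some function $f$, and contains boundedness as the case $g=0$.

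Boundedness has been carried over to games in many forms. Finitary conditions bound the time between a request and its response~\cite{CHH09}. The parity and Streett games with costs of Fijalkow and Zimmermann~\cite{FZ14} bound its cost. Colcombet and L\"oding~\cite{CL10} and Chatterjee and Fijalkow~\cite{CF13} treat general counters, and Boja\'nczyk~\cite{Boj14} solves games for all of weak MSO with the unbounding quantifier. However, a constant is often more than a system can promise. The cost of a response may grow with the size of the request, or with the time the environment takes to do its part. What one wants to exclude is that small requests become arbitrarily expensive. This is a domination property, and a controller has to ensure it for all sizes at once.

In this work, we solve the synthesis problem for domination between cost functions of finite words. A \emph{parity game with relative costs} is a finite parity game together with two regular cost functions $g$ and $h$, which are evaluated on the finite prefixes of a play. Player~$0$ needs one strategy and one function $f$ such that all her plays satisfy the parity condition and all their prefixes satisfy $h\le f\circ g$. Both costs may rise and fall along a play, and both players may influence them.

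We show that it is decidable whether she can do so. For cost functions given by hierarchical B-automata, the problem is $\exptime$-complete, just like the special case of Streett games with costs. Moreover, $f$ can then be chosen to be a polynomial, and her strategy needs only finitely many counters. Decidability extends to every $\omega$-regular condition in which comparisons $h_j\le f\circ g_j$ occur positively. As an application, one can decide whether the nondeterminism of a B-automaton can be resolved online, at a cost bounded in terms of the offline optimum.

These games differ from boundedness games in three respects. First, already along a single play, domination can express that a sequence of costs tends to infinity. This property is not definable in weak MSO with the unbounding quantifier~\cite{Boj11}. Second, the bounds cannot be treated one at a time: Player~$0$ may have a good strategy for each bound on $g$, but none for all of them. Third, her defeat may take very long to show. We construct games of size $O(r)$ that she loses, although she can maintain $h\le g+1$ for a number of moves that grows like Ackermann's function of $r$.

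Our proof has two steps. The first one replaces the automata by deterministic counters, adapting the score-sheets with overflows of~\cite[Section~5]{FZ14}. The second one forgets the values of the counters and keeps only their order. Player~$1$ chooses how the order evolves, and Player~$0$ chooses when an increase of her costs takes effect. Either player can abuse this freedom in the limit, and an abuse by Player~$0$ is forgiven only if Player~$1$ commits one lower in the order. The resulting game is $\omega$-regular. A finite-state strategy for Player~$0$ yields a polynomial $f$ by pumping, as in~\cite[Section~3]{FZ14}. The main work is to turn a strategy for Player~$1$ back into numbers, for an arbitrary $f$.

The closest technical precedent is the solution of one-sided register games over $(\nats,\le)$ by Exibard, Filiot, and Khalimov~\cite{EFK21}. We take from it the abstraction by orders and the two kinds of infinite chains that obstruct a realization in $\nats$. A related abstraction is used to control populations~\cite{BDGGG19}. In these works the numbers do not measure how long a player may wait, and exponentially large gaps between them suffice. Here they do, and the gaps depend on each other recursively. Letting Player~$0$ announce the passage of time goes back to the alternating-color technique of Kupferman, Piterman, and Vardi~\cite{KPV09}.

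The idea of making the system's bound depend on the environment's comes from assume-guarantee specifications for Prompt-LTL~\cite{KPV09}. Their synthesis was studied by Jacobs, Tentrup, and Zimmermann~\cite{JTZ18}, and by Fijalkow, Maubert, Murano, and Vardi~\cite{FMMV20}. There, two values of a whole infinite play are compared once, whereas we compare two values at every prefix. We make no claim about general cost functions of infinite words.

Section~\ref{sec_defs} contains the definitions and the main theorem. The two steps of its proof are carried out in Sections~\ref{sec_sheets} and~\ref{sec_order}. Section~\ref{sec_lower} presents lower bounds, and Section~\ref{sec_streett} extensions and applications.

\section{Definitions}\label{sec_defs}

An \emph{arena} $\arena=(V,V_0,V_1,E,v_I)$ is a finite directed graph without dead ends, with an initial vertex $v_I$ and a partition of the vertices between Player~$0$ (she) and Player~$1$ (he). A \emph{play} is an infinite path from $v_I$. A \emph{strategy} for Player~$i$ selects a successor for each play prefix that ends in $V_i$. It is \emph{finite-state} if a finite automaton reading the prefix computes it. For a coloring $\Omega\colon V\to\nats$, we write $\parity(\Omega)$ for the set of plays in which the largest color that occurs infinitely often is even.

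We use the theorem of B\"uchi and Landweber~\cite{BL69}: in a game on a finite arena with an $\omega$-regular winning condition, one of the players has a finite-state winning strategy, and such a strategy can be computed.

\subsection{Cost Automata}

A \emph{hierarchical B-automaton} is a nondeterministic finite automaton with counters $1,\dots,d$, all initially zero. Each transition carries one of the following actions:
\begin{itemize}
\item $\varepsilon$ does nothing;
\item $\mathsf{i}_k$ increments counter $k$ and resets the counters $1,\dots,k-1$;
\item $\mathsf{r}_k$ resets the counters $1,\dots,k$.
\end{itemize}
The \emph{value} of a run is the largest counter value that occurs in it. The automaton maps a finite word to the least value of an accepting run, and to $\infty$ if there is none. From now on, we simply say B-automaton.

A \emph{correction function} is a non-decreasing $f\colon\nats\to\nats$, extended by $f(\infty)=\infty$. A function $g$ \emph{dominates} $h$ if $h\le f\circ g$ for some correction function $f$. Up to mutual domination, B-automata compute exactly the \emph{regular cost functions}. These can also be given by automata with non-hierarchical counters, by stabilisation monoids, or in cost monadic logic, and all translations are effective~\cite{Col09,CL10,Col13}.

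\subsection{Winning Conditions}

A \emph{parity game with relative costs} $\game=(\arena,\Omega,g,h)$ consists of an arena, a coloring, and two functions $g,h\colon V^+\to\nats\cup\{\infty\}$ given by B-automata. For a correction function $f$, let
\[
\rel_f=\{\rho\in\parity(\Omega)\mid h(u)\le f(g(u))\text{ for every non-empty prefix $u$ of }\rho\}.
\]
Player~$0$ \emph{wins $\game$ with $f$} if she has a strategy all of whose plays are in $\rel_f$. She \emph{wins $\game$} if she wins it with some $f$. Note that $f$ may not depend on the play, and that nothing is required at a prefix with $g(u)=\infty$ or $h(u)=0$. Since correction functions compose, the winner depends on $g$ and $h$ only up to mutual domination.

In the examples, Player~$1$ \emph{names} a number $z$ by taking a self-loop $z$ times. Unless stated otherwise, all colors are $0$, and $h$ is $0$ wherever we do not specify it.

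\begin{exa}\label{exa_memory}
Player~$1$ names two numbers, and Player~$0$ selects one of them by moving to one of two sinks. There, $g$ is the selected number and $h$ is the larger number. She wins with the identity function by selecting the larger one.

No finite-state strategy wins. For such a strategy, there is a $k\ge1$ such that, for either loop and every $j\ge 1$, taking the loop $jk$ times has the same effect on the memory as taking it $k$ times. So, the strategy makes the same selection after $(k,jk)$ and after $(jk,k)$. In one of these plays we have $g=k$ and $h=jk$.
\end{exa}

\begin{exa}\label{exa_degree}
Player~$1$ chooses a sequence of actions from $\mathsf{i}_1,\dots,\mathsf{i}_d$. Let $g$ be its value and $h$ its length. The longest sequence of value at most $n$ has length $(n+1)^d-1$. Hence, Player~$0$ wins, but not with a polynomial of degree less than $d$.
\end{exa}

The following theorem is our main result.

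\begin{thm}\label{thm_main}
The following problem is $\exptime$-complete: given a parity game with relative costs $\game$, whose cost functions are given by hierarchical B-automata, does Player~$0$ win $\game$?

If she does, then one can compute a polynomial $f$ and a strategy that wins with $f$. The strategy uses finite memory and finitely many counters that are reset, incremented, copied, and compared.
\end{thm}

\section{From Cost Automata to Counters via Scoring Functions}\label{sec_sheets}

In this section, we remove the nondeterminism of the two automata. A \emph{counter game} $\cgame$ consists of a colored arena, disjoint non-empty finite sets $X$ and $Y$ of counters, and a labelling of each edge by at most one of the instructions
\[
z:=0,\qquad z:=z+1,\qquad z:=\max(z,z'),\qquad \chk(y,x).
\]
Here, $z$ and $z'$ are both in $X$ or both in $Y$, while $y\in Y$ and $x\in X$. All counters start at zero. Player~$0$ \emph{wins $\cgame$ with $f$} if she has a strategy whose plays satisfy the parity condition and have $y\le f(x)$ whenever $\chk(y,x)$ is executed. She \emph{wins $\cgame$} if she wins it with some correction function.

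We would like to follow one best run of an automaton to each of its states. The value of a run is not a suitable criterion for this, as it says nothing about the current counter values. So, we use a variant of the score-sheets of~\cite{FZ14}.

A \emph{sheet} is a tuple $(m,c_d,\dots,c_1)$ of natural numbers with $c_k\le m$ for all $k$. Sheets are ordered lexicographically. The \emph{$k$-head} of a sheet is $(m,c_d,\dots,c_k)$. The actions operate on a sheet $s$ as follows:
\begin{itemize}
\item $\varepsilon$ leaves $s$ unchanged, and $\mathsf{r}_k$ sets $c_k,\dots,c_1$ to zero;
\item $\mathsf{i}_k$ yields the least sheet whose $k$-head is larger than that of $s$.
\end{itemize}
Thus, if $c_k<m$, then $\mathsf{i}_k$ increments $c_k$ and resets the later coordinates. Otherwise, it overflows to the left, and possibly increases $m$ by one. All three operations preserve the order $\le$ on sheets. The \emph{sheet of a run} is obtained by applying its actions to $(0,\dots,0)$.

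\begin{lem}\label{lem_sheet}
If a run has value $n$ and its sheet starts with $m$, then $m\le n<(m+1)^{d+1}$.
\end{lem}

\begin{proof}
Suppose that the first coordinate reaches $n$. At this moment the sheet is $(n,0,\dots,0)$. From then on, by induction, each $c_k$ is at most the value of counter $k$ and there is no overflow: before an action $\mathsf{i}_k$, counter $k$ is smaller than $n$, and hence so is $c_k$. Thus, $m\le n$.

The run has an infix with $n$ actions $\mathsf{i}_k$ and no reset of counter $k$, for some $k$. Along this infix, the $k$-head never decreases and increases $n$ times. At most $(m+1)^{d+1}$ heads start with a number not exceeding $m$, which proves the second inequality.
\end{proof}

A \emph{selection} for a word consists of one run to every state that is reachable by reading this word. When a letter is appended, the selection is \emph{extended} by choosing, for every state that is now reachable, a transition into it that prolongs one of the selected runs. The \emph{greedy} extension chooses a transition that yields the least sheet.

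As the actions preserve the order, the greedy run to a state has the least sheet among all runs to this state. Consider the accepting greedy run with the least sheet. If the automaton maps the word to $n<\infty$, then Lemma~\ref{lem_sheet} shows that this sheet starts with a number $m\le n$, and hence that the run has value less than $(n+1)^{d+1}$. Note that the greedy choices do not depend on $n$.

\begin{lem}\label{lem_counter}
Let $\game$ be a parity game with relative costs whose automata have at most $d$ counters. One can construct in exponential time a counter game $\cgame$, with polynomially many counters and colors, such that for every correction function $f$:
\begin{enumerate}
\item If Player~$0$ wins $\game$ with $f$, then she wins $\cgame$ with $n\mapsto(f(n)+1)^{d+1}$.
\item If Player~$0$ wins $\cgame$ with $f$, then she wins $\game$ with $n\mapsto f((n+1)^{d+1})$.
\end{enumerate}
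\end{lem}

\begin{proof}
The game $\cgame$ simulates $\game$ and stores the sets of reachable states of both automata in its vertices. After each vertex of the simulated play, Player~$1$ extends a selection of the automaton for $g$, and Player~$0$ one of the automaton for $h$.

For each state, $d+1$ counters hold the current counter values and the value of the selected run. They belong to $X$ for $g$, and to $Y$ for $h$. They are updated with the help of a second copy of all counters, where $z:=z'$ is expressed by $z:=0$ followed by $z:=\max(z,z')$.

If the automaton for $g$ now has a reachable accepting state, then Player~$1$ picks one. Player~$0$ has to reply with a reachable accepting state of the automaton for $h$, and moves to a sink of color~$1$ if there is none. Then, $\chk(y,x)$ is executed, where $x$ and $y$ hold the values of the two runs picked. All other auxiliary vertices have color $0$.

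At the check after a prefix $u$, we have $g(u)\le x$ and $h(u)\le y$. If Player~$1$ chooses greedily, then also $x<(g(u)+1)^{d+1}$, and if Player~$0$ does, then $y<(h(u)+1)^{d+1}$. For the first claim, Player~$0$ follows her strategy for $\game$ and chooses greedily. For the second one, she follows her strategy for $\cgame$ and simulates greedy choices of Player~$1$.
\end{proof}

\section{Solving Counter Games via $\omega$-regular Games}\label{sec_order}

Throughout this section, we fix a counter game $\cgame$ with vertex set $V$. We construct an $\omega$-regular game $\ogame$, the \emph{order game}, and show that Player~$0$ wins $\cgame$ if and only if she wins $\ogame$.

\subsection{The Order Game}

The set $R$ of \emph{registers} consists of a register $o$ that stands for zero, an auxiliary register $a$, the counters $x\in X$, and two registers $y^-$ and $y^+$ for each $y\in Y$. Intuitively, $y^-$ is a threshold that $y$ is known to have reached, and $y^+$ is the next threshold.

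An \emph{order} is a total preorder on $R$ in which $o$ is minimal. A \emph{position} of $\ogame$ consists of a vertex of $\cgame$ and an order. The initial order has two classes: the registers $y^+$ form the upper one, and all other registers the lower one. A \emph{move} has three phases.
\begin{enumerate}
\item The owner of the current vertex picks an edge.
\item If its instruction is $y:=y+1$ with $y\in Y$, then Player~$0$ either \emph{pays} or \emph{defers} this increment.
\item The order is updated according to the table below. In all cases not listed, it is unchanged.
\end{enumerate}
\begin{center}
\begin{tabular}{ll}
\toprule
instruction & update\\
\midrule
$x:=0$ & $x:=o$\\
$x:=x+1$ & $a:=x$;\quad $x:=\fresh a$\\
$x:=\max(x,x')$ & $x:=\max(x,x')$\\
$y:=0$ & $y^-:=o$;\quad $y^+:=\fresh o$\\
$y:=y+1$, if paid & $y^-:=y^+$;\quad $y^+:=\fresh y^-$\\
$y:=\max(y,z)$ & $y^-:=\max(y^-,z^-)$;\quad $y^+:=\max(y^+,z^+)$\\
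\bottomrule
\end{tabular}
\end{center}
Here, $r:=\fresh r'$ means that Player~$1$ removes $r$ from the order and inserts it anywhere strictly above $r'$, either into an existing class or as a class of its own. An instruction $\chk(y,x)$ \emph{fails} if $x<y^-$ in the current order.

In each move, every register except the one inserted by Player~$1$ inherits its place from a register of the previous order. This allows us to follow a class through time, and we call the resulting object a \emph{point}. A point is \emph{born} when Player~$1$ opens a new class, or at time zero for the two initial classes. It \emph{dies} when no register inherits from it, and it is \emph{permanent} if it never dies. At most one point is born in each move. The relative order of two points is constant as long as both are alive.

A \emph{chain} is an infinite sequence $p_0,p_1,\dots$ of points such that each $p_{j+1}$ is born later than $p_j$, at a time when $p_j$ is still alive. It is \emph{ascending} if $p_j<p_{j+1}$ for all $j$, and \emph{descending} if $p_j>p_{j+1}$ for all $j$. For a permanent point $\mu$, a \emph{fault below $\mu$} is an ascending or descending chain whose points are born while $\mu$ is alive and are smaller than $\mu$. A play is \emph{faulty} if it has a descending chain, or a fault below some permanent point.

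If the points of a play can be labelled by natural numbers in a way that is strictly increasing on each of its orders, then the play is not faulty. Thus, faults are the way in which Player~$1$ can cheat (cf.~\cite{EFK21}).

Player~$0$ can cheat by deferring forever. A \emph{trace} is a sequence of counters $y_t\in Y$, indexed by an interval of times, such that for each move from a time $t$ to $t+1$ in this interval,
\begin{itemize}
\item $y_{t+1}=y_t$ and the instruction is not $y_t:=0$, or
\item the instruction is $y_{t+1}:=\max(y_{t+1},y_t)$.
\end{itemize}
The move is an \emph{increment on the trace} if its instruction is $y_t:=y_t+1$. By induction on $t$, the value of $y$ at time $t$ in $\cgame$ is the largest number of increments on a trace that ends in $y$ at time $t$.

Player~$0$ \emph{stalls at $\mu$} if there is an infinite trace with infinitely many increments such that $y_t^+$ belongs to the point $\mu$ at every time $t$ of the trace. In this case, $\mu$ is permanent and all these increments are deferred.

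Player~$0$ wins a play of $\ogame$ if both of the following hold.
\begin{enumerate}
\item[(W1)] For every point $\mu$ at which she stalls, there is a fault below $\mu$.
\item[(W2)] If the play is not faulty, then it satisfies the parity condition and no check fails.
\end{enumerate}

\begin{lem}\label{lem_regular}
The winning condition of $\ogame$ is $\omega$-regular. If $\cgame$ has $k$ colors, then $\ogame$ can be solved in time $(2|V|)^{P(|R|,k)}$ for a fixed polynomial $P$.
\end{lem}

\begin{proof}
At its birth, give each point the least name in $\{1,\dots,|R|\}$ that no other living point has, and store the names in the positions. There are $|V|\cdot2^{O(|R|\log|R|)}$ such positions.

For each name, consider the properties ``Player~$0$ stalls at a permanent point with this name'' and ``there is a fault below a permanent point with this name''. Each is recognized by a nondeterministic B\"uchi automaton with $O(|R|)$ states. It guesses a time from which on the point stays alive, and then follows a trace or a chain. The same holds for the existence of a descending chain.

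A B\"uchi automaton with $n$ states has an equivalent deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ colors~\cite{Pit07}. Take the product with these $O(|R|)$ automata, and with a flag for failed checks. Then, (W1) and (W2) form a Muller condition over $K=O(|R|^2+k)$ colors. The latest appearance record~\cite{Tho97} turns it into a parity condition with $O(K)$ colors, at the price of a factor $2^{O(K\log K)}$. Finally, a parity game with $N$ vertices and $O(K)$ colors can be solved in time $N^{O(K)}$.
\end{proof}

\subsection{Strategies for Player $0$}

\begin{lem}\label{lem_zero}
If Player~$0$ wins $\ogame$, then she wins $\cgame$ with a computable polynomial of degree $|R|+1$.
\end{lem}

\begin{proof}
Let $\sigma$ be a finite-state winning strategy for her in $\ogame$, and let $S$ be the number of pairs of a position and a memory state.

While playing $\cgame$, she maintains a valuation $\nu\colon R\to\nats$. Initially, it is $1$ on the registers $y^+$ and $0$ elsewhere. She updates it according to the table, reading $\fresh r$ as $\nu(r)+1$. The order induced by $\nu$ determines the insertions of Player~$1$ in a simulated play of $\ogame$, in which she follows $\sigma$. At all times, $\nu(x)$ is the value of $x$ in $\cgame$, and $\nu(y^+)=\nu(y^-)+1$.

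Since $\nu$ labels the points by natural numbers, the simulated play is not faulty. By (W2), the parity condition holds, and we have $\nu(y^-)\le\nu(x)$ at every instruction $\chk(y,x)$. It remains to bound the value of $y$ in terms of $\nu(y^-)$.

We claim that a trace along which $\nu(y_t^+)$ is constantly $i$ has at most
\[
B_i=S\cdot|Y|\cdot(i+2)^{|R|}
\]
increments. Otherwise, there are two times $t<t'$, each immediately before an increment on the trace, that agree on the position, on the memory state, on the counter $y_t=y_{t'}$, and on the truncated valuation $\min(\nu,i+1)$. Repeating the moves between $t$ and $t'$ forever yields a play of $\ogame$ that is consistent with $\sigma$. The trace repeats as well, and its register $y^+$ always belongs to the same point $\mu$. So, Player~$0$ stalls at $\mu$.

In the new play, label the registers from time $t$ on by repeating the truncated valuations periodically. This is well-defined, as they agree at $t$ and $t'$, and it gives each point a constant label. Below $\mu$, the labels are smaller than $i$ and strictly increasing on each order. Hence, there is no fault below $\mu$. This contradicts (W1) and proves the claim.

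Now, consider an instruction $\chk(y,x)$ at which $x$ has value $n$, and a trace that ends in $y$. Along the trace, $\nu(y_t^+)$ is non-decreasing and lies between $1$ and $n+1$. At most $n$ of its increments are paid, and the deferred ones occur in stretches where $\nu(y_t^+)$ is constant. Thus,
\[
y\le n+B_1+\dots+B_{n+1}\le n+S\cdot|Y|\cdot(n+1)(n+3)^{|R|}.\qedhere
\]
\end{proof}

\subsection{Strategies for Player $1$}

Now, assume that Player~$1$ has a finite-state winning strategy $\tau$ in $\ogame$. Fix a correction function $f$, and let $F(n)=n+f(n)+1$.

We want to give each point, at its birth, a number such that $F$ of every lower point stays below it. Also, an increment of $y$ may only be treated as paid once $y$ has really reached the number of $y^+$. These demands are circular. A point has to leave room for all points that will be born below it. How many there are depends on how long increments are deferred, and this depends on the numbers of other points. We resolve the circularity by showing that the number of a point can be chosen by looking only at what lies below it.

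Let $T$ be the finite graph whose vertices, called \emph{states}, are the pairs of a position and a memory state that are reachable under $\tau$. Its edges are the moves consistent with $\tau$. Every infinite path in $T$, preceded by a path from the initial state, is a play won by Player~$1$.

A \emph{window} $I=(s,p,\kappa,\delta)$ consists of
\begin{itemize}
\item a state $s$ and a point $p$ of its order, called the \emph{top},
\item a \emph{number} $\kappa(q)\in\nats$ for every point $q<p$, and
\item a \emph{debt} $\delta(y)\in\{0,\dots,\kappa(y^+)\}$ for every $y\in Y$ with $y^+<p$.
\end{itemize}
Here, $\kappa(r)$ denotes the number of the point that contains the register $r$. The \emph{height} of $I$ is its largest number, or $0$ if there is none. There are only finitely many windows of each height. The \emph{restriction} of $I$ to a point $q<p$ has top $q$ and keeps the data below $q$.

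Let $\alpha$ be a partial function from windows to $\nats$. An edge of $T$ from $s$ to $s'$ is \emph{permitted} in $I$ if $p$ survives it, and if it does not defer an increment of a counter $y$ with $y^+<p$ and $\delta(y)=\kappa(y^+)$. A permitted edge leads to a window with state $s'$ and top $p$ by the following rules.
\begin{enumerate}
\item Surviving points keep their numbers.
\item Let $y^+<p$ after the move. A reset or a paid increment of $y$ sets $\delta(y)$ to $0$. A deferred increment of $y$ increases it by one. The instruction $y:=\max(y,z)$ sets it to $\min\{\max\{\delta(y),\delta(z)\},\kappa(y^+)\}$, where $y^+$ is taken after the move. Otherwise, it is unchanged.
\item If a point $q<p$ is born, then the first two rules determine all data below $q$. They form a window $J$ with state $s'$ and top $q$, the \emph{birth window} of $q$. The point $q$ gets the number $\alpha(J)$. If $\alpha(J)$ is undefined, then the step is \emph{blocked at $J$}.
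\end{enumerate}
The second rule only reads debts that exist, since $y^+$ moves down only when $y$ is reset. A sequence of such steps is an \emph{$\alpha$-run}. Restricting an $\alpha$-run to a lower point, during the lifetime of this point, again yields an $\alpha$-run.

\begin{rem}\label{rem_nostall}
Let $\mu$ be a permanent point of a play. Suppose that, from some time on, $\mu$ has a fixed number, and the counters $y$ with $y^+\le\mu$ have debts that follow the second rule and never exceed $\kappa(y^+)$. Then, Player~$0$ does not stall at $\mu$. Indeed, along a trace witnessing a stall, the debt would never decrease and would grow with every increment, while being bounded by $\kappa(\mu)$.
\end{rem}

We call $\alpha$ \emph{adequate} if, for every window $I$ in its domain,
\begin{itemize}
\item no $\alpha$-run from $I$ is blocked, and
\item $\alpha(I)\ge F(n)$ whenever an $\alpha$-run from $I$, possibly the empty one, reaches a window of height $n$.
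\end{itemize}

\begin{lem}\label{lem_alloc}
There is an adequate function that is defined on all windows.
\end{lem}

\begin{proof}
The empty function is adequate. Extending an adequate function does not change the runs from the windows in its domain. Hence, the union of an increasing family of adequate functions is adequate, and there is a maximal adequate function $\alpha$.

Let $I$ be outside its domain. Then, some $\alpha$-run from $I$ is blocked, or the $\alpha$-runs from $I$ reach unbounded heights. Otherwise, we could extend $\alpha$ to $I$. Assuming that $\alpha$ is not total, we distinguish two cases, and construct a play won by Player~$0$ in each of them.

\medskip\noindent
\emph{Case 1: from every window outside the domain, some $\alpha$-run is blocked.}
Start with such a window $I_0$ and follow a run that is blocked at $I_1$. As $I_1$ is outside the domain, we can continue with a run from $I_1$ that is blocked at $I_2$, and so on. The edges used, including the blocked ones, form an infinite path in $T$. The tops $p_1,p_2,\dots$ of $I_1,I_2,\dots$ form a descending chain. So, the corresponding play is faulty and satisfies (W2).

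Let $\mu$ be a permanent point with no fault below it. For all large $j$, it is alive at the birth of $p_j$. If $p_j\le\mu$ for such a $j$, then $p_{j+1},p_{j+2},\dots$ is a fault below $\mu$. Hence, $\mu<p_j$ for all large $j$, and by Remark~\ref{rem_nostall} Player~$0$ does not stall at $\mu$. Thus, (W1) holds as well, which contradicts the choice of $\tau$.

\medskip\noindent
\emph{Case 2: there is a window $I=(s,p,\kappa,\delta)$ from which no $\alpha$-run is blocked and the heights are unbounded.}
Call the points of $s$ \emph{original}. Let $\pi\le p$ be the least original point with the following property: in the $\alpha$-runs from $I$ that $\pi$ survives, the numbers of the points below $\pi$ are unbounded. We call these runs \emph{relevant}.

Let $q<\pi$ be born in a relevant run. Its \emph{parent} is the point immediately below it at its birth. Its \emph{type} consists of its birth window and of the class occupied by $\pi$ at that time. The number of $q$ is determined by its type, so there are infinitely many types.

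We define a graph on the types. If, in some relevant run, the parent $q'$ of $q$ was itself born during the run, then there is an edge from the type of $q'$ to the type of $q$. If the parent of $q$ is original, then the type of $q$ is a \emph{root}. This graph has three properties.
\begin{itemize}
\item Every type is reachable from a root, since parents are older than their children.
\item There are finitely many roots. An original parent $q'$ has a fixed number. As $q'<\pi$, the numbers below $q'$ are bounded as long as $q'$ is alive. So, the birth windows of roots have bounded height.
\item Every type has finitely many successors. Let $q'$ have birth window $J$. Then $J$ is in the domain of $\alpha$, and the restriction of the run to $q'$ is an $\alpha$-run from $J$. By adequacy, the birth window of each child of $q'$ has height at most $\alpha(J)$.
\end{itemize}
By K\"onig's lemma, the graph has an infinite path. Let $J_0,J_1,\dots$ be its birth windows, with tops $q_0,q_1,\dots$

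The $j$-th edge is witnessed by a non-empty path in $T$ from the state of $J_j$ to the state of $J_{j+1}$, which $q_j$ and $\pi$ survive. In its last move, $q_{j+1}$ is born with $q_j<q_{j+1}<\pi$. The path carries an $\alpha$-run from $J_j$ that ends in the restriction of $J_{j+1}$ to $q_j$. Concatenate these paths. Since types record the class of $\pi$, this point is permanent in the resulting play. The ascending chain $q_1,q_2,\dots$ is a fault below it, so (W2) holds.

Let $\mu$ be a permanent point with no fault below it. Among the points $q_j$ that are born while $\mu$ is alive, not all are smaller than $\mu$. As the chain ascends, we have $\mu<q_j$ for all large $j$. From then on, consecutive runs agree on the data at and below $\mu$. By Remark~\ref{rem_nostall}, Player~$0$ does not stall at $\mu$. Thus, (W1) holds, which is again a contradiction.
\end{proof}

\begin{lem}\label{lem_one}
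If Player~$1$ wins $\ogame$, then Player~$0$ does not win $\cgame$ with any correction function $f$.
\end{lem}

\begin{proof}
Let $\alpha$ be total and adequate for $f$. While playing $\cgame$, Player~$1$ simulates a play of $\ogame$ in which he follows $\tau$. He maintains numbers for \emph{all} points and debts for \emph{all} counters in $Y$, using the three rules above.

Initially, the debts and the number of the lower point are $0$. The upper point gets the value of $\alpha$ on the window below it, which we regard as its birth window. He treats an increment of $y$ as deferred if $\delta(y)<\kappa(y^+)$, and as paid otherwise.

For every point $p$ other than the lowest one, the data below $p$ form an $\alpha$-run from its birth window. By adequacy, any two living points $q<p$ satisfy
\begin{equation}\label{eq_gap}
\kappa(p)\ge F(\kappa(q))>\max\{\kappa(q),f(\kappa(q))\}.
\end{equation}
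So, the simulated play is not faulty. By Remark~\ref{rem_nostall}, it satisfies (W1). As it is won by Player~$1$, it violates the parity condition or a check fails. In the first case we are done.

For the second case, we claim that the counter values in $\cgame$ always satisfy
\[
x\le\kappa(x),\qquad y\ge\delta(y),\qquad y\ge\kappa(y^-).
\]
By \eqref{eq_gap}, the numbers are strictly increasing on each order. Hence, the first inequality is preserved by increments, and all three are preserved by resets and maxima. The debt of $y$ is incremented only together with $y$. Finally, an increment is paid only if $y\ge\delta(y)=\kappa(y^+)$, and this number becomes $\kappa(y^-)$. This proves the claim.

If $\chk(y,x)$ fails, then $x<y^-$ in the order, and \eqref{eq_gap} yields $y\ge\kappa(y^-)>f(\kappa(x))\ge f(x)$.
\end{proof}

We can now prove all of Theorem~\ref{thm_main} except for hardness. By Lemmas~\ref{lem_counter}, \ref{lem_zero}, and~\ref{lem_one}, Player~$0$ wins $\game$ if and only if she wins $\ogame$. The counter game has exponentially many vertices, but only polynomially many counters and colors. So, Lemma~\ref{lem_regular} solves $\ogame$ in exponential time.

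If she wins, then Lemma~\ref{lem_zero} and the second claim of Lemma~\ref{lem_counter} yield a polynomial correction function. Apart from finite memory, the resulting strategy stores only the valuation $\nu$ and one sheet for each state of the automaton for $g$. These are maintained by resetting, incrementing, copying, and comparing counters.

\section{Lower Bounds}\label{sec_lower}

We begin by completing the proof of Theorem~\ref{thm_main}.

\begin{lem}
Deciding whether Player~$0$ wins a parity game with relative costs is $\exptime$-hard.
\end{lem}

\begin{proof}
In a request-response game, Player~$0$ has to ensure for given pairs $(Q_c,P_c)$ of sets of vertices that each visit to $Q_c$ is answered by a visit to $P_c$. Deciding the winner is $\exptime$-hard~\cite{CHH11}. If she wins, then she has a finite-state winning strategy. Such a strategy bounds the waiting times, since a cycle during which a request stays open could be repeated forever.

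Allow Player~$1$ to leave the game after any move, to a sink for a pair $c$ of his choice. At this sink, let $h$ be the age of the oldest open request of pair $c$, or $0$ if there is none. Let $g=0$. A B-automaton of polynomial size computes $h$ by guessing $c$ and the request. Player~$0$ wins this game if and only if she can bound all waiting times, that is, if and only if she wins the request-response game.
\end{proof}

Lemma~\ref{lem_alloc} gives no bound on the numbers that Player~$1$ needs. We show next that there is no primitive recursive one, even for $f(n)=n+1$. Define the fast-growing functions by $G_0(n)=n+1$ and $G_{j+1}(n)=G_j^{(n+1)}(n)$, where the superscript denotes iteration. The function $r\mapsto G_r(1)$ grows like Ackermann's function.

\begin{thm}\label{thm_ack}
For every $r\ge1$, there is a parity game with relative costs $\game_r$ with $O(r)$ vertices, one color, and one-counter automata with a constant number of states, such that:
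\begin{enumerate}
\item For every $n$, Player~$0$ has a strategy under which $g(u)\le n$ implies $h(u)\le n$.
\item She has a strategy under which $h(u)\le g(u)+1$ for all prefixes of length at most $G_r(1)$.
\item She does not win $\game_r$.
\end{enumerate}
\end{thm}

\begin{proof}
We describe the game in terms of three quantities $x$, $y$, and $s$. Initially, $x=1$ and Player~$1$ names $y$. Then, the stages $r,r-1,\dots,1$ are played. Each stage begins with $s=0$ and consists of rounds. In a round, Player~$1$ names a number $z$, and Player~$0$ has two options:
\begin{itemize}
\item \emph{down}: set $y:=z$ and $s:=s+1$, and play another round;
\item \emph{up}: set $x:=\max(x,z)$, and go to the next stage.
\end{itemize}
Stage $0$ is a sink. Let $g=x$. Let $h=s$ directly after a move down, and $h=y$ in the sink. A B-automaton with one counter computes each of these functions, by guessing which parts of the prefix have to be counted and verifying its guesses afterwards.

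(1) Player~$0$ goes down if $z\le n<y$, and up otherwise. She goes down at most once, so $s\le1\le x$. When the first stage ends, we have $x>n$ or $y\le n$, and this remains true.

(2) We show by induction on $j$ that she can maintain $h\le g+1$ forever if $y\le G_j(x)$ at the beginning of stage $j$. This is clear for $j=0$. In stage $j+1$, she maintains $y\le G_j^{(m)}(x)$ with $m=x+1-s\ge1$. If $\max(x,z)\ge G_j^{(m-1)}(x)$, then she goes up and the induction hypothesis applies. Otherwise $m\ge2$, and going down preserves the invariant. So, she never violates $h\le g+1$ unless the first number named exceeds $G_r(1)$, and naming such a number takes more than $G_r(1)$ moves.

(3) Let $f$ be a correction function, without loss of generality with $f(n)\ge n$. Define $A_0(n)=f(n)+1$ and $A_{j+1}(n)=A_j^{(f(n)+1)}(n)$. We show that Player~$1$ can force $h>f(g)$ if $y\ge A_j(x)$ at the beginning of stage $j$. Again, this is clear for $j=0$.

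In stage $j+1$, he maintains $y\ge A_j^{(m)}(x)$ with $m=f(x)+1-s$. If $m=0$, then $s>f(x)$ and he has won. Otherwise, he names $z=A_j^{(m-1)}(x)\ge x$. A move down preserves the invariant and decreases $m$. After a move up, we have $x=z$ and $y\ge A_j(x)$. So, he wins by starting with $y=A_r(1)$.
\end{proof}

\begin{rem}\label{rem_fixed}
It is undecidable whether Player~$0$ wins with the identity function. Let her choose a path through the program of a two-counter machine, where halting leads to a sink of color $1$. Let $I_k$ and $D_k$ be the numbers of increments and decrements of counter $k$ so far. By moving to a sink, Player~$1$ may test $D_k\le I_k$ after every step, and $I_k\le D_k$ whenever she claims that counter $k$ is zero. The automata for $g$ and $h$ guess the test and count accordingly. She wins with the identity if and only if the machine does not halt.
\end{rem}

\section{Streett Games with Relative Costs}\label{sec_streett}

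So far, a single comparison had to hold at every prefix. In this section, we allow several comparisons and combine them by an $\omega$-regular condition.

Let $(g_j,h_j)_{j\in J}$ be finitely many pairs of regular cost functions on $V^+$. For a play $\rho$ and a correction function $f$, let $\rho^f\in(V\times2^J)^\omega$ be obtained by annotating the last vertex of each prefix $u$ with the set $\{j\mid h_j(u)\le f(g_j(u))\}$. A language $L\subseteq(V\times2^J)^\omega$ is \emph{monotone} if it is closed under enlarging the annotations.

\begin{thm}\label{thm_monotone}
Given an arena, pairs $(g_j,h_j)_{j\in J}$ as above, and a monotone $\omega$-regular language $L$, it is decidable whether there are a correction function $f$ and a strategy for Player~$0$ such that $\rho^f\in L$ for every play $\rho$ consistent with it.
\end{thm}

\begin{proof}
After each vertex, let Player~$0$ announce a subset of $J$. Player~$1$ either continues or moves to a sink for one of the announced indices $j$. At this sink, $g$ and $h$ are the values of $g_j$ and $h_j$ on the underlying prefix. Elsewhere, they are $0$. B-automata compute these functions by guessing $j$ and skipping the auxiliary vertices. The sinks have color $0$, and the other plays are judged by a deterministic parity automaton for $L$ that reads the announcements.

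If Player~$0$ has a strategy as in the statement, then she wins this game with $f$ by announcing the annotations of $\rho^f$. Conversely, if she wins this game with $f$, then each announcement is contained in the corresponding annotation. By monotonicity, $\rho^f\in L$. So, Theorem~\ref{thm_main} applies.
\end{proof}

As a first application, equip each Streett pair $(Q_c,P_c)$ with two edge-labellings over $\{0,1\}$, called \emph{cost} and \emph{delay}. A \emph{round} of pair $c$ starts at a visit to $Q_c$ when no round of this pair is running, and ends at the first visit to $P_c$ from then on. In a \emph{Streett game with relative costs}, Player~$0$ needs a strategy and a correction function $f$ such that every play satisfies the Streett condition, and in all but finitely many completed rounds the total cost is at most $f$ of the total delay.

\begin{cor}
It is decidable whether Player~$0$ wins a Streett game with relative costs.
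\end{cor}

\begin{proof}
At a prefix that completes a round of pair $c$, let $g_c$ and $h_c$ be the delay and the cost of this round. Elsewhere, let them be $0$. Apply Theorem~\ref{thm_monotone}, where $L$ requires the Streett condition and that eventually all annotations equal $J$.
\end{proof}

If all delays are zero, then we obtain the Streett games with costs of~\cite{FZ14}, and in particular parity games with costs. There, the bound may depend on the play, but the winning strategies constructed in~\cite[Section~6]{FZ14} achieve one that does not.

Our second application is an assume-guarantee problem for whole plays. Let $\sup g(\rho)$ denote the supremum of $g$ over the prefixes of $\rho$.

\begin{cor}
Given a parity game and regular cost functions $g$ and $h$ over finite words, it is decidable whether there are a correction function $f$ and a winning strategy for Player~$0$ all of whose plays satisfy $\sup h(\rho)\le f(\sup g(\rho))$.
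\end{cor}

\begin{proof}
Let $\hat g(u)$ and $\hat h(u)$ be the maxima of $g$ and $h$ over the prefixes of $u$. They are regular cost functions, as cost monadic logic can quantify universally over prefixes. Allow Player~$0$ to emit a tick after each vertex, and let $e$ count the ticks. Besides the parity condition, require that $e\le f(\hat g)$ holds always, and that there are infinitely many ticks or $\hat h\le f(\hat g)$ holds from some time on. This is an instance of Theorem~\ref{thm_monotone}.

If she wins it and $\sup g(\rho)$ is finite, then there are only finitely many ticks, so $\sup h(\rho)\le f(\sup g(\rho))$. Conversely, take a strategy as in the statement, where we may assume $f(n)\ge n$. She wins by following it and ticking whenever $\hat g$ increases.
\end{proof}

Finally, history-determinism of cost automata~\cite{Col09} allows a separate way of resolving the nondeterminism for each bound. An online algorithm does not know the bound. A \emph{resolver} of a B-automaton chooses each transition from the input read so far. Its \emph{cost} on a word is the value of the resulting run, and $\infty$ if this run gets stuck or is not accepting.

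\begin{cor}
It is decidable in exponential time whether a hierarchical B-automaton computing $g$ has a resolver whose cost is dominated by $g$. If so, it has one whose cost is at most polynomial in $g$.
\end{cor}

\begin{proof}
Complete the automaton by a rejecting sink. Let Player~$1$ choose letters and Player~$0$ transitions. Whenever it is Player~$1$'s turn, compare $g$ on the input so far with the cost $h$ of her run. Then, apply Theorem~\ref{thm_main}.
\end{proof}

\section{Conclusion}

We have shown that one can decide whether a player can enforce domination between two regular cost functions on the prefixes of her plays, together with a parity condition. The reason is that only the order of the costs matters, once it is specified whose fault an unrealizable play is. Table~\ref{table_results} compares these games with Streett games with costs.

\begin{table}[h]
\centering
\begin{tabular}{llll}
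\toprule
game & complexity & bound & memory of Player~$0$\\
\midrule
Streett with costs~\cite{FZ14} & $\exptime$-complete & constant & finite\\
parity with relative costs & $\exptime$-complete & polynomial & counters\\
the same, with $f$ the identity & undecidable & prescribed & infinite\\
\bottomrule
\end{tabular}
\caption{Absolute and relative costs. The latter are given by hierarchical B-automata.}
\label{table_results}
\end{table}

Our results leave three natural variants untouched. First, the correction function could be allowed to depend on the play. For constant bounds this does not change the winner on finite arenas, if finitely many exceptions are allowed~\cite{CF13}, but Lemma~\ref{lem_alloc} needs to know $f$ in advance. Second, one could ask for the least degree of a polynomial correction function, or just whether a linear one exists. This lies between Theorem~\ref{thm_main} and Remark~\ref{rem_fixed}. Third, our Streett games measure each pair from its oldest open request. Comparing cost and delay for every pending request separately would require unboundedly many registers.

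\end{document}
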